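\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{corollary}[theor]{Corollary}
\newtheorem{proposition}[theor]{Proposition}
\newtheorem{definition}[theor]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theor]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rp}{{\rm p}}
\newcommand{\sd}{{\bf d}}
\newcommand{\dg}{{\bf d}_{\rm gd}}
\newcommand{\de}{{\bf d}_{\rm euc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lp}{L_{\rp}}
\newcommand{\lp}{\ell_{\rp}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\step}[1]{\smallskip\noindent\underline{#1}}

\begin{document}

\title{Reconstructing the Geometry of Random Geometric Graphs\\ at the Optimal Rate}
\author{Claude}
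\date{Autonomous unpublished manuscript}

\begin{abstract}
Sample $n$ points from an unknown smooth compact $d$-dimensional manifold, and join each pair with probability $s$ times a known smooth decreasing function of its distance. For $s=1$, Huang, Jiradilok, and Mossel recovered all latent distances from the graph with error $n^{-c/d}$, and later, for edges governed by the geodesic distance, with error about $n^{-2/(d+5)}$.

We show that the dimension does not belong in the exponent. A deterministic $O(n^3)$ algorithm recovers all distances with error $O(\sqrt{\log n/(ns)})$, whether the edges are governed by the ambient or by the geodesic distance, and all the way down to logarithmic average degree. A matching lower bound holds on every manifold, even a known one.
\end{abstract}

\maketitle

\section{Introduction}

In many networks, nearby objects are more likely to interact than distant ones. Soft random geometric graphs model this by giving each vertex $v$ a hidden position $X_v$ and drawing each edge with a probability that decreases with distance; see \cite{Pen03} for background on geometric graphs. Most inference results for these graphs take the latent space to be known, typically a sphere.

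Huang, Jiradilok, and Mossel \cite{HJM24} allowed the latent space to be an unknown $d$-dimensional submanifold $M\subset\R^N$. Their main theorem recovers all Euclidean and geodesic distances between the latent points of a dense graph, in time $O(n^3)$ and with error $C(M,\mu,\rp)\,n^{-c/d}$. Later work improved the exponent, but it has remained of order $1/d$. Two questions, which extend open problems of \cite{HJM24}, are left.

\medskip
\noindent\textbf{Question A.} \emph{What is the best accuracy with which the latent distances can be recovered?}

\noindent\textbf{Question B.} \emph{Can it be reached efficiently, and how sparse may the graph be?}

\subsection{Our Results}
We answer both questions. The latent points are i.i.d.\ with law $\mu$ on $M$, and $u,v$ are adjacent with probability $s\,\rp(\rho(X_u,X_v))$, where $s\in(0,1]$ may depend on $n$. In the \emph{embedded model}, $M\subset\R^N$ and $\rho(x,y)=\|x-y\|$. In the \emph{intrinsic model}, $\rho$ is the geodesic distance $\dg$. We assume that $M$ is smooth, compact and connected, that small balls of radius $t$ have mass at least of order $t^d$, and that $\rp$ is smooth with $\rp'<0$ (Assumptions~\ref{as:M} and~\ref{as:p}). The setting of \cite{HJM24} is the embedded model with $s=1$.

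Throughout, $\Lambda\in[\log n,\log^2n]$ is a confidence parameter and
\[
\eps:=\sqrt{\frac{\Lambda}{ns}} .
\]

\begin{theor}\label{thm:main}
Let $(M,\mu,\rp)$ satisfy Assumptions~\ref{as:M} and~\ref{as:p}, in either model. There are a constant $C=C(M,\mu,\rp)$ and a deterministic algorithm with running time $O(n^3)$ such that the following holds for every $s\in(0,1]$, with probability at least $1-e^{-\Lambda}$.
\begin{itemize}
\item The algorithm outputs a weighted graph $\Gamma$ on $[n]$ whose path metric satisfies
\[
|\sd_\Gamma(u,v)-\dg(X_u,X_v)|\le C\eps\qquad\text{for all }u,v .
\]
\item In the embedded model, it also outputs a metric $\de$ on $[n]$ with
\[
\big|\de(u,v)-\|X_u-X_v\|\big|\le C\eps\qquad\text{for all }u,v .
\]
\end{itemize}
\end{theor}

With $s=1$ and $\Lambda=\log^2n$, the hypotheses, the running time and the probability $1-n^{-\omega(1)}$ are those of \cite[Theorem 1.1]{HJM24}, and the error drops from $n^{-c/d}$ to $n^{-1/2}\log n$. With $\Lambda=\log n$, the error is optimal up to the constant.

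\begin{theor}\label{thm:lower}
Let $(M,\mu,\rp)$ satisfy Assumptions~\ref{as:M} and~\ref{as:p}, in either model, with $\rp(0)<1$. Let $\sd$ be $\rho$ or $\dg$. There is $c>0$ such that for all large $n$, all $s\in(0,1]$, and every estimator $\wh\sd$, which may depend on $(M,\mu,\rp,s)$,
\[
\mathbb P\bigg\{\max_{u,v}|\wh\sd(u,v)-\sd(X_u,X_v)|\ge c\min\Big\{1,\sqrt{\tfrac{\log n}{ns}}\Big\}\bigg\}\ge\frac12 .
\]
\end{theor}

Thus all distances can be recovered with vanishing error if and only if $ns/\log n\to\infty$.

The constant in Theorem~\ref{thm:main} depends on finitely many higher derivatives of the geometry and, in the embedded model, on the dimension and width of the convex hull of $M$. Some dependence beyond curvature is unavoidable: a guarantee that is uniform over all manifolds of bounded curvature cannot beat $n^{-6/d+o(1)}$ (\cite{HJM25}; see the discussion in \cite{HJM26a}). The best known uniform rate is $(ns)^{-2/(d+5)}$ up to logarithms \cite{HJM26a}. Our method improves this rate as well.

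\begin{theor}\label{thm:uniform}
Consider the intrinsic model under Assumptions~\ref{as:M} and~\ref{as:p}. Suppose that $M$ has sectional curvatures in $[-\kappa,\kappa]$ and injectivity radius at least $\iota>0$. A deterministic $O(n^3)$ algorithm outputs a weighted graph $\Gamma$ such that, with probability at least $1-e^{-\Lambda}$,
\[
\max_{u,v}|\sd_\Gamma(u,v)-\dg(X_u,X_v)|\le C\bigg(\sqrt{\frac{\Lambda}{ns}}+\Big(\frac{\Lambda}{n^2s}\Big)^{\frac1{d+2}}\bigg),
\]
where $C$ depends only on $d,\kappa,\iota,\rp$, and the constant $c_\mu$ of Assumption~\ref{as:M}.
\end{theor}

For dense graphs this is, up to logarithms, $n^{-1/2}$ if $d\le2$ and $n^{-2/(d+2)}$ if $d\ge2$.

\begin{remark}[Input and cost]
Besides the graph, the algorithms receive $\rp,s,d,\Lambda$ and finitely many constants that do not depend on $n$ or $s$, such as the scales of Section~\ref{sec:par}. These replace the a priori bounds given to the observer in \cite{HJM24}. Real arithmetic and evaluation of $\rp^{-1}$ have unit cost, and diagonalizing a symmetric $n\times n$ matrix costs $O(n^3)$. The hidden constants are large.
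\end{remark}

\noindent\underline{Connection to Manifold Learning.}
No set of $n$ points is $o(n^{-1/d})$-dense in $M$. Our algorithm, however, also measures distances between points of $M$ that were never sampled. The whole manifold is therefore recovered at the same rate.

\begin{corollary}\label{cor:GH}
In the setting of Theorem~\ref{thm:main}, one can compute in time $n^{O(d)}$ a finite metric space which, with probability at least $1-e^{-\Lambda}$, is within Gromov--Hausdorff distance $C\eps$ of $(M,\dg)$.
\end{corollary}

\subsection{Related Work}
We omit logarithmic factors in this subsection. In the intrinsic model, \cite{HJM25} obtained error $n^{-1/(d+2)}$ for dense graphs and handled average degree down to $\sqrt n$. Fefferman, Marty, and Ren \cite{FMR25} obtained $n^{-1/(2d+2)}$ for general noisy distances with an unknown link function.

The closest work is \cite{HJM26a}, which reaches $(ns)^{-2/(d+5)}$ by averaging over thin rings, given a routine that produces coarse clusters. That theorem and \cite{FMR25} are more general than ours in two respects. The noise need not be Bernoulli, and the link function need only be bi-Lipschitz and may be unknown. We keep the known smooth link function of \cite{HJM24}. For general metric measure spaces with $d$-dimensional lower volume growth, \cite{HJM26b} shows that the optimal rate is $(ns)^{-1/(d+2)}$. That result already covers logarithmic degree, by an exhaustive search whose cost is exponential in $1/s$.

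For a known latent space, Araya and De Castro \cite{ADC19} give a spectral estimator on the sphere. Giraud, Issartel, and Verzelen \cite{GIV21} prove matching upper and lower bounds of order $\sqrt{\log n/n}$ on the circle.

Several of our ingredients are borrowed. The cluster averages $\rp_\alpha$ and the almost orthogonal frames of clusters come from \cite{HJM24}. In \cite{HJM26a}, building on \cite{HJM25}, averages over clusters of constant radius are shown to determine distances \emph{up to a constant factor} down to the scale $(ns)^{-1/2}$. Measuring a short distance from a collinear third point is also done in \cite{HJM26a}, and averaging edges between two clusters appears in \cite{FMR25,HJM26a}. Local polynomial smoothing is classical \cite{Sto82}, and was applied to observed point clouds on manifolds in \cite{AL19,ABL23}. Chan and Airoldi \cite{CA14} smooth a graphon using the degree as a one-dimensional coordinate. What is new here is to use cluster averages as a smooth \emph{atlas} of the unknown manifold, and to carry out high-order regression and geodesic computations in that atlas.

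\subsection{Proof Sketch of Theorem~\ref{thm:main}}
If $V$ is a cluster of radius $\eta$ around $y$, then counting edges from a vertex at $x$ to $V$ estimates
\[
\rp_V(x)=\frac1{|V|}\sum_{j\in V}\rp(\rho(x,X_j)) .
\]
As an estimate of $\rp(\rho(x,y))$, this has bias $\eta$. Reducing the bias leaves only $n\eta^d$ vertices in the cluster, which is how $d$ enters the earlier exponents.

\smallskip\noindent\textit{Clusters give coordinates.}
We keep $\eta$ constant. Then $\rp_V$ is unknown, but it is smooth away from the cluster and it is observed at every vertex with error $O(\eps)$. Taking $d$ clusters in nearly orthogonal directions gives a smooth chart in which all nearby vertices have known coordinates, up to $O(\eps)$.

\smallskip\noindent\textit{Coordinates allow regression.}
In two such charts, the edge probability is a smooth function of $2d$ variables, and it is sampled at about $n^2$ points. Signed weights cancel its Taylor expansion to any fixed order. Once the order is at least $d$, the error of this regression is no larger than the error in the coordinates.

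\smallskip\noindent\textit{From moderate distances to all distances.}
The regression works for pairs at moderate distance, whether or not they were sampled. Short and long geodesic distances are then found by optimizing over a bounded number of auxiliary points. In the embedded model we first recover positions in $\R^N$ and solve the geodesic equation in a chart.

\subsection{Structure of the paper}
\begin{enumerate}
\item Section~\ref{sec:def} fixes the model, the parameters and the basic events.
\item Section~\ref{sec:net} finds a net of clusters of constant radius.
\item Sections~\ref{sec:atlas} and~\ref{sec:reg} construct the atlas and the regression.
\item Section~\ref{sec:all} passes to all pairs and settles the intrinsic model.
\item Section~\ref{sec:emb} settles the embedded model.
\item Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:open} lists open problems.
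\end{enumerate}

\section{Definitions and Parameters}\label{sec:def}

\subsection{Random Graph Model}
We write $B(x,t)$ for the open geodesic ball in $M$.

\begin{assumption}[Manifold and measure]\label{as:M}
$M$ is a compact connected $C^\infty$ Riemannian manifold of dimension $d\ge1$ without boundary. In the embedded model it is a submanifold of $\R^N$ with the induced metric. The probability measure $\mu$ satisfies $\mu(B(x,t))\ge c_\mu t^d$ for all $x\in M$ and $0<t\le1$, where $c_\mu>0$.
\end{assumption}

By packing, a $t$-separated subset of $M$ with $t\le 2$ has at most $c_\mu^{-1}(2/t)^d$ points. In particular, the geodesic diameter is at most $D:=2/c_\mu$.

\begin{assumption}[Link function]\label{as:p}
$\rp:[0,\infty)\to[0,1]$ is $C^\infty$ and $\rp'<0$.
\end{assumption}

Let $0<\lp\le|\rp'|\le\Lp$ on $[0,D]$. We extend $\rp^{-1}$ to a $1/\lp$-Lipschitz function on $\R$ by first projecting its argument to $[\rp(D),\rp(0)]$. Given $X_1,\dots,X_n$, the edges are independent. We put
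\[
Y_{uv}:=s^{-1}\mathbf 1\{u\text{ and }v\text{ are adjacent}\},\qquad\text{so that}\qquad \mathbb E[Y_{uv}\mid X]=\rp(\rho(X_u,X_v))\quad(u\ne v).
\]

\begin{lemma}\label{lem:geo}
There are $K_0\ge1$ and $r_0\in(0,1]$, with $r_0$ less than half the injectivity radius, such that:
\begin{itemize}
\item[(a)] $\rho\le\dg$, and $\dg\le1.01\rho$ wherever $\rho\le r_0$.
\item[(b)] If $u,u'\in T_xM$ have length at most $t\le r_0$, then $\big|\rho(\exp_xu,\exp_xu')-|u-u'|\big|\le K_0t^2$. If also $u\neq0$, the gradient of $\rho(\cdot,\exp_xu)$ at $x$ is within $K_0t$ of $-u/|u|$.
\item[(c)] For every $t>0$, both $\rho$ and $\dg$ are smooth on $\{t\le\dg\le r_0\}$, with bounded covariant derivatives of each order. In the embedded model, the same holds for $\rho$ on $\{\dg\ge t\}$.
\end{itemize}
In the setting of Theorem~\ref{thm:uniform}, $K_0$ and $r_0$ depend only on $d,\kappa,\iota$. The bounds in (c) on the first two derivatives in either variable depend only on these and $t$.
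\end{lemma}

\begin{proof}
The function $\dg$ is smooth off the diagonal and below the injectivity radius, so (c) follows by compactness. In the embedded model, (a) and (b) follow from compactness and the uniform expansion $\exp_xu=x+u+O(|u|^2)$. In the intrinsic model, the gradient in (b) equals $-u/|u|$. The remaining claims are the Rauch and Hessian comparison theorems \cite[Chapter~6]{Pet16}.
\end{proof}

By (a), the lower bound on the mass of small Euclidean balls assumed in \cite{HJM24} implies the bound in Assumption~\ref{as:M}.

\subsection{Parameters}\label{sec:par}
We use four scales and an integer,
\[
r\gg R\gg a\gg\eta,\qquad k\ge2,
\]
none of which depends on $n$ or $s$. They are chosen in this order. Lemma~\ref{lem:chart} fixes $r$ and $R$. Then $a$ is taken small enough in terms of $r$, $R$ and the model, and
\[
\eta:=\frac{\lp\, a}{2100\sqrt d\,\Lp},\qquad S:=\lceil D/a\rceil .
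\]
We take $k=2$ for Theorem~\ref{thm:uniform} and $k=dS$ for Theorem~\ref{thm:main}. Unless we say otherwise, $C$, $c$ and $O(\cdot)$ may depend on all these choices.

We may assume $\eps\le\eps_0$ for a small constant $\eps_0$ chosen last, because otherwise the metric with all nonzero distances equal to $1$ has error $O(\eps)$. The algorithm also returns this metric if a step is undefined or exceeds its time bound. Since $\eps^2\ge1/n$, we may in particular assume that $n$ is large. The target accuracy and the bandwidth are
\[
\delta:=\eps+(\eps^2/n)^{k/(2k+2d)},\qquad h:=\delta^{1/k}.
\]
Both tend to $0$ with $\eps$. From $k\ge2$ and $h^{2k+2d}\ge\eps^2/n\ge n^{-2}$, we get
\begin{equation}\label{eq:par}
\eps\le\delta\le h^2,\qquad \frac{\Lambda}{s(nh^d)^2}\le\delta^2,\qquad nh^d\ge n^{k/(k+d)} .
\end{equation}
If $k\ge d$, then $\delta\le\eps+(\eps^4)^{1/4}=2\eps$. If $k=2$, then $\delta$ is the rate in Theorem~\ref{thm:uniform}.

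\subsection{Basic Events}
We say that an event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(e^{-3\Lambda})$. We use a bounded number of such events, so the total failure probability is at most $e^{-\Lambda}$.

\begin{lemma}[Occupancy]\label{lem:occ}
Let $c_0=2^{-d}c_\mu/14$. Fix a set of at least $n/7$ vertices and a radius $t\le1$ with $nt^d\ge C\Lambda$. W.h.p., every ball $B(x,t)$ contains the latent points of at least $c_0nt^d$ of these vertices.
\end{lemma}

\begin{proof}
A maximal $t/2$-separated set has at most $n$ points, and every $B(x,t)$ contains the ball of radius $t/2$ around one of them. The count in such a ball is binomial with mean at least $2c_0nt^d$. Apply the Chernoff bound and a union bound.
\end{proof}

We use this lemma for boundedly many radii. Each is either a constant or a constant multiple of $h$, which \eqref{eq:par} permits.

\begin{lemma}[Edge averages]\label{lem:bern}
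Condition on the latent points and on some of the edge variables. Let $b_e$ be coefficients on the remaining pairs $e$, with $\sum|b_e|=O(1)$ and $\max|b_e|=O(1/K)$, where $sK\ge\Lambda$. Then
\[
\Big|\sum_eb_e(Y_e-\mathbb EY_e)\Big|\le C\sqrt{\Lambda/(sK)}
\]
with probability at least $1-2e^{-5\Lambda}$. Hence any $O(n^2)$ such bounds hold simultaneously w.h.p.
\end{lemma}

\begin{proof}
The summands are independent. Their total variance and their maximal size are both $O(1/(sK))$. Apply Bernstein's inequality.
\end{proof}

\subsection{Splitting the vertices}\label{sec:split}
Partition $[n]=U_1\sqcup U_2\sqcup W$ with $|U_1|=|U_2|=m:=\lfloor n/6\rfloor$. \emph{It suffices to estimate the distances between vertices of $W$ with error $O(\delta)$.} Indeed, run the procedure three times with disjoint choices of $U_1\cup U_2$. Every pair lies in $W$ in some run. This gives estimates $\bar\sd(u,v)$ for all pairs, with $\bar\sd(u,u)=0$. Then
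\begin{equation}\label{eq:metric}
(u,v)\longmapsto\eps\mathbf 1\{u\ne v\}+\max_{w}|\bar\sd(u,w)-\bar\sd(v,w)|
\end{equation}
is a metric, computable in time $O(n^3)$. Its error is $O(\delta)$, because every metric satisfies $\sd(u,v)=\max_w|\sd(u,w)-\sd(v,w)|$. We let $\Gamma$ be the complete graph with these weights.

\section{A cluster-net at constant resolution}\label{sec:net}

We first need a cluster-net in the sense of \cite{HJM24}, at a constant radius but in a sparse graph. Spectral truncation, as in \cite{Cha15,Xu18}, estimates most rows of the probability matrix. A fresh batch of vertices then removes the exceptions.

\begin{proposition}\label{prop:net}
From the edges inside $U_1\cup U_2$, one can compute in time $O(n^3)$ sets $V_1,\dots,V_J\subseteq U_2$ with the following properties w.h.p. We have $J\le C$ and $|V_\alpha|\ge cn$. There are points $y_\alpha\in M$ such that $X_v\in B(y_\alpha,\eta)$ for all $v\in V_\alpha$, and the balls $B(y_\alpha,2\eta)$ cover $M$.
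\end{proposition}

\begin{proof}
Give $\R^{U_1}$ the inner product $\langle f,g\rangle_m=m^{-1}\sum f_jg_j$, with norm $|\cdot|_m$. For $x\in M$, let $f_x=(\rp(\rho(x,X_j)))_{j\in U_1}$. If $\dg(x,y)\ge\eta$ and $X_j\in B(x,\eta/4)$, then $\rho(y,X_j)-\rho(x,X_j)\ge\eta/4$ by Lemma~\ref{lem:geo}(a). Define $\theta$ by $7\theta=\frac14\lp\eta\,(c_0(\eta/4)^d)^{1/2}$. By occupancy,
\begin{equation}\label{eq:prof}
|f_x-f_y|_m\le\Lp\dg(x,y),\qquad\text{and}\qquad |f_x-f_y|_m\le6\theta\ \Longrightarrow\ \dg(x,y)<\eta .
\end{equation}

\step{Step 1. A list of candidate rows.}
Let $P$ be the matrix with rows $f_{X_i}$, $i\in U_1$, and let $Y=(Y_{ij})_{i,j\in U_1}$. We use the matrix Bernstein inequality \cite{Tro12}: independent centered symmetric $m\times m$ matrices $Z_e$ with $\|Z_e\|_{\rm op}\le b$ and $\|\sum\mathbb EZ_e^2\|_{\rm op}\le v$ satisfy
\[
\mathbb P\Big\{\Big\|\sum Z_e\Big\|_{\rm op}\ge t\Big\}\le2m\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
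\]
With one summand for each pair, we may take $b=1/s$ and $v=n/s$. The diagonal of $P$ contributes at most $1$. Hence $\|Y-P\|_{\rm op}\le Cn\eps$ w.h.p.

Let $\omega>0$ be a small constant. Cover $M$ by at most $q=\lceil c_\mu^{-1}(2/\omega)^d\rceil$ balls of radius $\omega$. Replacing each row $f_{X_i}$ by $f_x$, for the center $x$ of a ball containing $X_i$, gives a matrix $P_0$ of rank at most $q$ with $\|P-P_0\|_F\le\Lp\omega m$. Let $\wh P$ be a best approximation of $Y$ of rank at most $q$. Expanding $\|Y-\wh P\|_F^2\le\|Y-P_0\|_F^2$ gives
\[
\|\wh P-P_0\|_F^2\le2\langle Y-P_0,\wh P-P_0\rangle\le2\big(\sqrt{2q}\,\|Y-P\|_{\rm op}+\|P-P_0\|_F\big)\|\wh P-P_0\|_F .
\]
So $\|\wh P-P\|_F\le4\Lp\omega m$ when $\eps_0$ is small. This remains true after we truncate the entries of $\wh P$ to $[0,1]$.

At most $256\Lp^2\omega^2m/\theta^2$ rows satisfy $|\wh P_i-f_{X_i}|_m>\theta/4$. Choose $\omega$ so that this number is less than $c_0n(\theta/(4\Lp))^d$. By occupancy and \eqref{eq:prof}, for \emph{every} $x\in M$ there is an $i$ with $|\wh P_i-f_x|_m\le\theta/2$.

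\step{Step 2. A row for each vertex of $U_2$.}
For $v\in U_2$, put $Y_v=(Y_{vj})_{j\in U_1}$. Let $g_v$ be a row $\wh P_i$ that minimizes $|\wh P_i|_m^2-2\langle Y_v,\wh P_i\rangle_m$. Apply Lemma~\ref{lem:bern} with $K=n$, conditionally on the edges inside $U_1$. W.h.p., replacing $Y_v$ by $f_{X_v}$ changes this objective by $O(\eps)$, for all $v$ and $i$. Therefore
\[
|g_v-f_{X_v}|_m^2\le\theta^2/4+C\eps\le\theta^2\qquad\text{for all }v\in U_2 .
\]

\step{Step 3. Grouping.}
Greedily choose a maximal family $v_1,\dots,v_J\in U_2$ whose rows $g_{v_\alpha}$ are more than $4\theta$ apart. Set $y_\alpha=X_{v_\alpha}$ and $V_\alpha=\{v\in U_2:|g_v-g_{v_\alpha}|_m\le4\theta\}$. By \eqref{eq:prof}, the latent points of $V_\alpha$ lie in $B(y_\alpha,\eta)$. Also, $V_\alpha$ contains every $v\in U_2$ with $X_v\in B(y_\alpha,\theta/\Lp)$, so $|V_\alpha|\ge cn$. The points $y_\alpha$ are $2\theta/\Lp$-separated, so $J\le C$. Finally, the sets $V_\alpha$ cover $U_2$, whose latent points are $\eta$-dense in $M$.
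\end{proof}

\section{From clusters to an atlas}\label{sec:atlas}

For $x\in M$ and $v\in W$, define
\[
\rp_\alpha(x):=\frac1{|V_\alpha|}\sum_{j\in V_\alpha}\rp(\rho(x,X_j)),\qquad
\wh\rp_\alpha(v):=\frac1{|V_\alpha|}\sum_{j\in V_\alpha}Y_{vj}.
\]
The edges between $W$ and $U_2$ have not been used yet. So Lemma~\ref{lem:bern} gives, w.h.p.,
\begin{equation}\label{eq:navi}
|\wh\rp_\alpha(v)-\rp_\alpha(X_v)|\le C\eps\qquad\text{for all }v\in W,\ \alpha\in[J].
\end{equation}
From now on we work within \eqref{eq:navi}, the occupancy events, and the event of Proposition~\ref{prop:net}.

\subsection{Coarse distances}
Put $\wt\rho(v,\alpha):=\rp^{-1}(\wh\rp_\alpha(v))$. Since $\rp^{-1}(\rp_\alpha(x))$ is within $\eta$ of $\rho(x,y_\alpha)$, we have
\begin{equation}\label{eq:coarse}
|\wt\rho(v,\alpha)-\rho(X_v,y_\alpha)|\le2\eta .
\end{equation}
Let $o_\alpha\in W$ minimize $\wt\rho(\cdot,\alpha)$. The latent points of $W$ are $\eta$-dense, so $\rho(X_{o_\alpha},y_\alpha)\le5\eta$ and $\dg(X_{o_\alpha},y_\alpha)\le6\eta$. For $\alpha\le\beta$, put $\wt\rho_{\alpha\beta}=\wt\rho_{\beta\alpha}:=\wt\rho(o_\alpha,\beta)$. This is within $7\eta$ of $\rho(y_\alpha,y_\beta)$.

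\subsection{Charts}
Let $\tau>0$ be small in terms of $d$ and $\Lp/\lp$, and let $r:=\min\{r_0/3,\tau/(8K_0)\}$. For each $\alpha$, search for indices $\beta_1,\dots,\beta_d$ with
\begin{equation}\label{eq:frame}
|\wt\rho_{\alpha\beta_i}-r|\le\tau r\quad\text{for all } i,\qquad|\wt\rho_{\beta_i\beta_{i'}}-\sqrt2\,r|\le\tau r\quad\text{for all } i\ne i' .
\end{equation}
Define $\Psi_\alpha:=(\rp_{\beta_1},\dots,\rp_{\beta_d}):M\to\R^d$ and its observed version $\wh\Psi_\alpha:=(\wh\rp_{\beta_1},\dots,\wh\rp_{\beta_d}):W\to\R^d$.

\begin{lemma}\label{lem:chart}
Indices satisfying \eqref{eq:frame} exist. There is $R\in(0,r/8]$ such that, for any choice of them:
\begin{itemize}
\item[(a)] $\Psi_\alpha$ is a diffeomorphism from $B(y_\alpha,2R)$ onto an open set $O_\alpha\subset\R^d$, and on this ball
\[
\tfrac14\lp\,\dg(x,x')\le|\Psi_\alpha(x)-\Psi_\alpha(x')|\le\sqrt d\,\Lp\,\dg(x,x').
\]
\item[(b)] For $x\in B(y_\alpha,R)$, the set $O_\alpha$ contains the open ball of radius $\lp R/4$ around $\Psi_\alpha(x)$.
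\item[(c)] The covariant derivatives of $\Psi_\alpha$ of each order are bounded on $B(y_\alpha,2R)$. If $\phi_\alpha$ denotes the inverse of $\Psi_\alpha$, then $\|f\circ\phi_\alpha\|_{C^j}\le C_j\|f\|_{C^j}$ for functions $f$ on open subsets of this ball. The same holds on products of two charts.
\end{itemize}
Here $\|f\|_{C^j}$ is the largest norm of a covariant derivative of order at most $j$. The radius $R$ and the bounds in (c) do not depend on $a$, $\eta$, $k$, or the clusters. The bounds of order $j$ involve only derivatives of $\rp(\rho(\cdot,y))$ of order at most $j$.
\end{lemma}

\begin{proof}
We may assume $\eta\le\tau r/100$. For existence, take an orthonormal basis $(e_i)$ of $T_{y_\alpha}M$ and choose $y_{\beta_i}$ within $2\eta$ of $\exp_{y_\alpha}(re_i)$. By Lemma~\ref{lem:geo}(b), the errors in \eqref{eq:frame} are at most $K_0r^2+11\eta\le\tau r$.

\step{Step 1. The differential at $y_\alpha$.}
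Consider any solution of \eqref{eq:frame}. In this step, implicit constants depend only on $d$. For $j\in\bigcup_iV_{\beta_i}$, write $X_j=\exp_{y_\alpha}u_j$ with $|u_j|\le2r$. By Lemma~\ref{lem:geo}(b), $|u_j|=r+O(\tau r)$. Likewise, $|u_j-u_{j'}|$ is $O(\tau r)$ within one cluster and $\sqrt2r+O(\tau r)$ between two of the $d$ clusters. Hence there is an orthonormal basis $(e_i')$ with $u_j/|u_j|=e_i'+O(\tau)$ for all $j\in V_{\beta_i}$. The gradient estimate in Lemma~\ref{lem:geo}(b) now gives
\[
\nabla\rp_{\beta_i}(y_\alpha)=\lambda_ie_i'+O(\Lp\tau),\qquad\lambda_i\in[\lp,\Lp].
\]
For small $\tau$, the least singular value of $d\Psi_\alpha(y_\alpha)$ is at least $3\lp/4$.

\step{Step 2. Inversion.}
On the closed ball of radius $r/2$ around $y_\alpha$, each $\rp_{\beta_i}$ is an average of functions $\rp(\rho(\cdot,y))$ with $r/4\le\dg(\cdot,y)\le3r$. By Lemma~\ref{lem:geo}(c), $|\nabla^j\Psi_\alpha|\le H_j$ there, with $H_j$ depending only on $j$, $r$ and the model. Set $R:=\min\{r/8,\lp/(8H_2)\}$.

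On the closed ball of radius $2R$, the least singular value of $d\Psi_\alpha$ is at least $3\lp/4-2RH_2\ge\lp/2$. A minimizing geodesic between two points $x,x'$ of this ball has length $t\le4R$ and stays within $4R\le r/2$ of $y_\alpha$. Taylor's formula along it gives
\[
|\Psi_\alpha(x')-\Psi_\alpha(x)|\ge\lp t/2-H_2t^2/2\ge\lp t/4 .
\]
Each $\rp_\beta$ is $\Lp$-Lipschitz, so (a) follows. The boundary of $O_\alpha$ lies in the image of the sphere of radius $2R$. This image is at distance at least $\lp R/4$ from $\Psi_\alpha(x)$ when $x\in B(y_\alpha,R)$, which proves (b).

For (c), the coordinate vector fields of the chart are the columns of $(d\Psi_\alpha)^{-1}$. Their covariant derivatives of order less than $j$ are bounded in terms of $\lp,H_1,\dots,H_j$. Partial derivatives of $f\circ\phi_\alpha$ are obtained by applying these fields to $f$ repeatedly.
\end{proof}

\subsection{Virtual points}
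The charts let us name points of $M$ that were not sampled.

\begin{definition}
The \emph{patch} $Q_\alpha\subset\R^d$ is the closed cube with center $\wh\Psi_\alpha(o_\alpha)$ and side $28\Lp\eta$. A \emph{virtual point} is a pair $z=(\alpha,\xi)$ with $\xi\in Q_\alpha$. Its \emph{location} is $x(z):=\phi_\alpha(\xi)$. For $z=(\alpha,\xi)$ and $z'=(\beta,\xi')$, we write $\wt\rho(z,z'):=\wt\rho_{\alpha\beta}$. We write $\rho(z,z')$ and $\dg(z,z')$ for the distances between the locations.
\end{definition}

By \eqref{eq:navi}, $Q_\alpha$ lies within $21\sqrt d\Lp\eta$ of $\Psi_\alpha(y_\alpha)$. So $x(z)$ is well defined by Lemma~\ref{lem:chart}, and it lies within $84\sqrt d\Lp\eta/\lp=a/25$ of $y_\alpha$. Consequently,
\begin{equation}\label{eq:patch}
|\wt\rho(z,z')-\rho(z,z')|\le a/10\qquad\text{for all virtual points }z,z' .
\end{equation}
Moreover, $Q_\alpha\supseteq\Psi_\alpha(B(y_\alpha,2\eta))$, so every point of $M$ is the location of a virtual point.

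For $v\in W$, let $\alpha$ minimize $\wt\rho(v,\alpha)$. Then $\dg(X_v,y_\alpha)\le7\eta$ by \eqref{eq:coarse}, and so $\dg(X_v,X_{o_\alpha})\le13\eta$. Hence $z_v:=(\alpha,\wh\Psi_\alpha(v))$ is a virtual point, and
\begin{equation}\label{eq:zv}
\dg(x(z_v),X_v)\le C\eps .
\end{equation}

\section{Local polynomial averaging}\label{sec:reg}

The next lemma represents a point of $M$ as a signed combination of many vertices. It needs no regularity of $\mu$ beyond Assumption~\ref{as:M}.

\begin{lemma}\label{lem:w}
Let $z=(\alpha,\xi)$ with $\xi=\Psi_\alpha(x)$ and $x\in B(y_\alpha,R/2)$. From $z$ and the numbers $\wh\rp_\beta(v)$, one can compute in time $O(n)$ weights $(w^z_v)_{v\in W}$ such that:
\begin{itemize}
\item[(a)] $\sum_v|w^z_v|\le C$, $\max_v|w_v^z|\le C/(nh^d)$, and $w^z_v=0$ unless $\dg(X_v,x)\le Ch$.
\item[(b)] For every $C^k$ function $f$ on $B(x,a/10)$,
\[
\Big|\sum_vw^z_vf(X_v)-f(x)\Big|\le C\delta\,\|f\|_{C^k}.
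\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal I=\{e\in\mathbb Z_{\ge0}^d:e_1+\dots+e_d<k\}$. The square matrix of monomials $(e^\nu)_{\nu,e\in\mathcal I}$ is invertible, since it becomes unitriangular in the polynomial basis $\prod_i\binom{t_i}{\nu_i}$. By continuity there is $\varsigma=\varsigma(d,k)\in(0,1/3)$ with the following property. If each column $e$ is replaced by an average of vectors $(t^\nu)_{\nu\in\mathcal I}$ over points $t$ with $|t-e|\le\varsigma$, the matrix still has an inverse of norm at most $C$.

Let $W_\alpha=\{v\in W:\wt\rho(v,\alpha)\le0.9R\}$. By \eqref{eq:coarse}, the latent points of $W_\alpha$ lie in $B(y_\alpha,R)$, and $W_\alpha$ contains every $v\in W$ with $X_v\in B(y_\alpha,0.8R)$. Define
\[
t_v:=\frac{\wh\Psi_\alpha(v)-\xi}{h},\qquad G_e:=\{v\in W_\alpha:|t_v-e|\le\varsigma\}\quad(e\in\mathcal I).
\]
The sets $G_e$ are disjoint. By \eqref{eq:navi} and $\eps\le h^2$, the set $G_e$ contains every $v\in W$ for which $X_v$ is within $\varsigma h/(2\sqrt d\Lp)$ of $\phi_\alpha(\xi+he)$. Occupancy gives $|G_e|\ge cnh^d$. Solve the system
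\[
\sum_{e\in\mathcal I}\frac{b_e}{|G_e|}\sum_{v\in G_e}t_v^\nu=\mathbf 1\{\nu=0\}\qquad(\nu\in\mathcal I).
\]
Its solution satisfies $|b_e|\le C$. Put $w_v^z=b_e/|G_e|$ on $G_e$, and $w^z_v=0$ elsewhere. Together with Lemma~\ref{lem:chart}(a), this gives (a).

For (b), assume $\|f\|_{C^k}=1$. Let $T$ be the Taylor polynomial of $F=f\circ\phi_\alpha$ at $\xi$ of degree $k-1$. On the support of $w^z$, Lemma~\ref{lem:chart} and \eqref{eq:navi} give
\[
f(X_v)=F(\Psi_\alpha(X_v))=F(\xi+ht_v)+O(\eps)=T(\xi+ht_v)+O(\eps+h^k).
\]
By construction, $\sum_vw^z_vT(\xi+ht_v)=T(\xi)=f(x)$.
\end{proof}

Call two virtual points \emph{linked} if $a\le\wt\rho(z,z')\le8a$. This depends only on their patches. By \eqref{eq:patch} and Lemma~\ref{lem:geo}(a),
\begin{equation}\label{eq:link}
\dg(z,z')\in[1.2a,7.9a]\ \Longrightarrow\ z,z'\text{ are linked}\ \Longrightarrow\ \dg(z,z')\in[0.9a,8.2a].
\end{equation}
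We now use the edges inside $W$ for the first time. Define
\[
\wh\rho(z,z'):=\rp^{-1}\Big(\sum_{u,v\in W}w^z_u\,w^{z'}_v\,Y_{uv}\Big).
\]

\begin{proposition}\label{prop:reg}
Take $O(n^2)$ pairs of virtual points, chosen without using the edges inside $W$. In the intrinsic model, assume that each pair is linked. In the embedded model, assume only that $\wt\rho(z,z')\ge a$. Then w.h.p.\ all these pairs satisfy $|\wh\rho(z,z')-\rho(z,z')|\le C\delta$.
\end{proposition}

\begin{proof}
Condition on the latent points and on all edge variables not inside $W$. This fixes the weights. By \eqref{eq:patch}, $\rho(z,z')\ge0.9a$, so $w^z$ and $w^{z'}$ have disjoint supports.

On $B(x(z),a/10)\times B(x(z'),a/10)$, the function $\rp\circ\rho$ has bounded $C^k$ norm in each variable, by Lemma~\ref{lem:geo}(c). Apply Lemma~\ref{lem:w}(b) in the first variable and then in the second. The mean of the double sum is
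\[
\sum_vw_v^{z'}\sum_uw_u^z\,\rp(\rho(X_u,X_v))=\sum_vw^{z'}_v\rp(\rho(x(z),X_v))+O(\delta)=\rp(\rho(z,z'))+O(\delta).
\]
Lemma~\ref{lem:bern} applies with $K=(nh^d)^2$. By \eqref{eq:par}, it bounds the deviation from the mean by $C\delta$. Finally, $\rp^{-1}$ is Lipschitz.
\end{proof}

\section{From linked pairs to all distances}\label{sec:all}

\subsection{Short and long distances}
Let $Z$ be a set of virtual points, and let $\wh\sd$ be a function on the linked pairs of $Z$. For $z,z'\in Z$ with $\wt\rho(z,z')\ge3a$, define
\[
\Delta(z,z'):=\inf\sum_{i=1}^j\wh\sd(z_{i-1},z_i),
\]
over chains $z=z_0,\dots,z_j=z'$ in $Z$ with $j\le S$ whose consecutive points are linked. If $\wt\rho(z,z')<3a$, define instead
\[
\Delta(z,z'):=\sup\big\{\wh\sd(z,z'')-\wh\sd(z',z''):z''\in Z\text{ is linked to both }z\text{ and }z'\big\}.
\]

\begin{lemma}\label{lem:all}
Suppose that every point of $M$ is within $\zeta\in[0,a/10]$ of the location of a point of $Z$, and that $\wh\sd=\dg+O(\delta)$ on linked pairs. Then $\Delta=\dg+O(\delta+\zeta^2)$ on $Z\times Z$.
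\end{lemma}

\begin{proof}
Write $x=x(z)$ and $x'=x(z')$.

\step{Case $\wt\rho(z,z')\ge3a$.}
The triangle inequality gives $\Delta(z,z')\ge\dg(x,x')-O(\delta)$. For the other direction, note that $\dg(x,x')\ge2.9a$. Cut a minimizing geodesic at points $x=q_0,\dots,q_j=x'$ into $j\le S$ equal arcs with length in $[2a,4a]$. Let $m_i$ be the midpoint of the $i$th arc. For $0<i<j$, choose $z_i\in Z$ with location within $\zeta$ of $q_i$. Consecutive points are linked, by \eqref{eq:link}.

The function $F_i=\dg(m_i,\cdot)+\dg(\cdot,m_{i+1})$ attains its minimum at $q_i$. Its Hessian is bounded within distance $a/10$ of $q_i$. Hence $F_i(x(z_i))\le F_i(q_i)+C\zeta^2$. Passing through the midpoints,
\[
\sum_{i=1}^j\dg(z_{i-1},z_i)\le\dg(x,m_1)+\sum_{i=1}^{j-1}F_i(x(z_i))+\dg(m_j,x')\le\dg(x,x')+C\zeta^2 .
\]

\step{Case $\wt\rho(z,z')<3a$.}
The triangle inequality gives $\Delta(z,z')\le\dg(x,x')+O(\delta)$. Here $\dg(x,x')\le3.2a$. Prolong the minimizing geodesic from $x$ to $x'$ by $2a$ to a point $q$, in any direction if $x=x'$. The prolonged geodesic is shorter than $r_0$, so it is still minimizing. Thus $\dg(x,\cdot)-\dg(x',\cdot)$ attains its maximum value $\dg(x,x')$ at $q$. Its Hessian is bounded within distance $a/10$ of $q$. A point $z''\in Z$ with location within $\zeta$ of $q$ is linked to both $z$ and $z'$. It gives $\Delta(z,z')\ge\dg(x,x')-O(\delta+\zeta^2)$.
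\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Take $k=2$, $Z=\{z_v:v\in W\}$ and $\wh\sd=\wh\rho$. By occupancy and \eqref{eq:zv}, we may take $\zeta=2h$, so that $\zeta^2=4\delta$. Proposition~\ref{prop:reg} and Lemma~\ref{lem:all} give $\Delta(z_u,z_v)=\dg(X_u,X_v)+O(\delta)$ for all $u,v\in W$. This suffices by Section~\ref{sec:split}.

All values of $\wh\rho$ come from two matrix products. All values of $\Delta$ come from a bounded number of min-plus or max-plus products. So the running time is $O(n^3)$. The only geometric bounds used were $K_0$, $r_0$, and bounds on two derivatives of $\dg$ in one variable at a time. By Lemma~\ref{lem:geo}, the constants depend only on $d,\kappa,\iota,c_\mu,\rp$.
\end{proof}

\subsection{Optimizing over all virtual points}
From now on $k=dS$, so that $\delta\le2\eps$. In high dimension the vertices are too far apart to give $\zeta^2=O(\eps)$, so we optimize over whole patches. Cut each patch into $O(h^{-d})$ congruent closed cubes, called \emph{cells}, with side between $h$ and $2h$. In each cell, place a product grid of $k^d$ equally spaced \emph{nodes}. Since $h\ge n^{-1/(2k)}$ and $S\ge2$,
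\begin{equation}\label{eq:count}
h^{-2d}\le h^{-dS}\le\sqrt n .
\end{equation}
In particular, there are $O(\sqrt n)$ pairs of nodes.

\begin{lemma}\label{lem:nodes}
Suppose that $\dg$ is known with error $O(\delta)$ on all linked pairs of nodes. Then for any two virtual points $z,z'$, one can compute $\dg(z,z')$ with error $O(\delta)$ in time $O(\sqrt n\log n)$.
\end{lemma}

\begin{proof}
Take two cells in linked patches $Q_\alpha,Q_\beta$. On their product, $\dg(\phi_\alpha(\xi),\phi_\beta(\xi'))$ has bounded $C^k$ norm, by \eqref{eq:link} and Lemmas~\ref{lem:geo}(c) and~\ref{lem:chart}(c). Let $\wh\sd$ be the tensor-product Lagrange interpolant of the $k^{2d}$ known values. Interpolation reproduces polynomials of degree less than $k$. By scaling, its operator norm for the supremum norm depends only on $d$ and $k$. So $\wh\sd$ has error $O(\delta+h^k)=O(\delta)$.

Apply Lemma~\ref{lem:all} with $\zeta=0$, taking for $Z$ the disjoint union of all cells. It remains to compute $\Delta(z,z')$. By \eqref{eq:count}, there are $O(\sqrt n)$ ways to choose the cells of the auxiliary points. For each choice we must minimize or maximize a polynomial of bounded degree over a cube of bounded dimension, which we rescale to the unit cube.

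By the Tarski--Seidenberg theorem \cite[Chapter~2]{BPR06}, the statement that the optimum is at most $t$ is equivalent to a fixed Boolean combination of polynomial inequalities in $t$ and the coefficients. It can therefore be tested in $O(1)$ operations. The optimum is bounded and $\delta\ge n^{-1/2}$, so $O(\log n)$ bisection steps find it within $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in the intrinsic model]
Compute $\wh\rho$ on the linked pairs of nodes, in time $O(n^2)$ per pair. By Proposition~\ref{prop:reg}, the hypothesis of Lemma~\ref{lem:nodes} holds w.h.p. Apply that lemma to all pairs $(z_u,z_v)$, in total time $O(n^{5/2}\log n)$. Conclude with \eqref{eq:zv} and Section~\ref{sec:split}.
\end{proof}

\section{The embedded model}\label{sec:emb}

We keep $k=dS$. Replacing $\R^N$ by the affine hull of $M$, we may assume that $M$ lies in no hyperplane. By compactness there is then $w_M>0$ such that the projection of $M$ to every line has length at least $w_M$. We require $a\le w_M/50$.

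\subsection{Recovering the positions}
We use classical scaling and trilateration. Their stability is well known \cite{AJP20}, and we include the short argument that we need.

\begin{proposition}\label{prop:pos}
In time $O(n^3)$, one can compute points $\wh X_v\in\R^N$, $v\in W$, such that w.h.p., after a rigid motion of $M$, we have $\|\wh X_v-X_v\|\le C\delta$ for all $v\in W$.
\end{proposition}

\begin{proof}
\step{Step 1. Landmarks.}
Choose a maximal set $\mathcal L\subseteq[J]$ with $\wt\rho_{\alpha\beta}\ge3a$ for distinct $\alpha,\beta\in\mathcal L$. For $\alpha\in\mathcal L$, the \emph{landmark} $b_\alpha\in M$ is the location of the center of $Q_\alpha$. By \eqref{eq:patch}, the landmarks are $2.9a$-separated and $3.1a$-dense in $M$ for the Euclidean distance. Also, each $\beta\in[J]$ has $\wt\rho_{\alpha\beta}<a$ for at most one $\alpha\in\mathcal L$, since two such landmarks would be within $2.2a$ of each other.

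If one landmark $b$ is deleted, the others remain $11a$-dense. Indeed, $M$ is connected, so it contains a point at distance exactly $4a$ from $b$. This point is within $3.1a$ of another landmark, which is then within $11a$ of every point within $3.1a$ of $b$.

Let $\mathcal L'$ consist of all, or all but one, of the elements of $\mathcal L$. The projections of its landmarks to any line have diameter at least $w_M-22a\ge w_M/2$. With a bar denoting the mean over $\mathcal L'$, it follows that
\begin{equation}\label{eq:width}
\text{the matrix with rows }b_\alpha-\bar b,\ \alpha\in\mathcal L',\text{ has $N$ singular values, all at least }w_M/4 .
\end{equation}

Apply Proposition~\ref{prop:reg} to $O(n)$ pairs, at cost $O(n^2)$ each. With error $O(\delta)$, this gives all distances between landmarks, and the distances from each $x(z_v)$ to all but at most one landmark.

\step{Step 2. Placing the landmarks.}
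Translate $M$ so that the landmarks have mean zero, and let $\mathsf B$ be the matrix with rows $b_\alpha$. It has bounded size. Double centering the matrix of estimated values of $-\frac12\|b_\alpha-b_\beta\|^2$ gives $\mathsf B\mathsf B^{\top}+O(\delta)$. By \eqref{eq:width} and Weyl's inequality, exactly $N$ of its eigenvalues exceed $w_M^2/32$, and the others are $O(\delta)$. Keeping the large ones gives a matrix $\wh{\mathsf B}$ with $N$ columns, least singular value at least $c$, and $\wh{\mathsf B}\wh{\mathsf B}^\top=\mathsf B\mathsf B^\top+O(\delta)$.

Multiplying on the right by $\wh{\mathsf B}(\wh{\mathsf B}^\top\wh{\mathsf B})^{-1}$ gives $\wh{\mathsf B}=\mathsf BT+O(\delta)$ for a bounded $N\times N$ matrix $T$. Then $\mathsf B(TT^\top-I)\mathsf B^\top=O(\delta)$, so $TT^\top=I+O(\delta)$ by \eqref{eq:width}. By the polar decomposition, $T$ is within $O(\delta)$ of an orthogonal matrix. After an orthogonal transformation of $M$, we have $\wh{\mathsf B}=\mathsf B+O(\delta)$.

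\step{Step 3. Placing the vertices.}
Let $x=x(z_v)$, and let $\mathcal L'$ index the landmarks whose distance to $x$ was estimated. With $\psi_\alpha=\|b_\alpha\|^2-\|x-b_\alpha\|^2$, we have
\[
2\langle x,b_\alpha-\bar b\rangle=\psi_\alpha-\bar\psi\qquad(\alpha\in\mathcal L').
\]
The coefficients and right-hand sides of this system are known with error $O(\delta)$. By \eqref{eq:width}, the least-squares solution $\wh X_v$ of the estimated system is within $O(\delta)$ of $x$. Now use \eqref{eq:zv}.
\end{proof}

\subsection{Geodesic distance between linked points}

\begin{lemma}\label{lem:ode}
Within the event of Proposition~\ref{prop:pos}, for any linked virtual points $z,z'$, one can compute $\dg(z,z')$ with error $O(\delta)$ in time $O(n^{5/4}\log n)$.
\end{lemma}

\begin{proof}
Write $z=(\alpha,\xi_0)$, and regard $\phi=\phi_\alpha$ as a map into $\R^N$. We first find the geodesic with accuracy $\sqrt\delta$, and then measure its length with accuracy $\delta$.

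\step{Step 1. Evaluating the chart.}
Put $\xi_1=\sum_vw_v^{z'}\wh\Psi_\alpha(v)$. By \eqref{eq:navi} and Lemma~\ref{lem:w}, $\xi_1=\Psi_\alpha(x(z'))+O(\delta)$. So it suffices to estimate $\dg(\phi(\xi_0),\phi(\xi_1))$. By \eqref{eq:link}, this distance is at least $0.8a$, and $|\xi_1-\xi_0|\le b:=9\sqrt d\Lp a$.

For small $a$, the closed ball of radius $3b$ around $\xi_0$ lies in $\Psi_\alpha(B(y_\alpha,R/2))$. On this ball, Lemma~\ref{lem:w} applied to the coordinate functions of $\R^N$ gives
\[
\wh\phi(\xi):=\sum_vw_v^{(\alpha,\xi)}\wh X_v=\phi(\xi)+O(\delta).
\]
Each evaluation costs $O(n)$. Since $\phi$ has bounded $C^4$ norm, central differences of $\wh\phi$ with step $\delta^{1/4}$ give $D\phi$ and $D^2\phi$ with error $O(\sqrt\delta)$ on the ball of radius $2b$.

A curve $\phi\circ\gamma$ is a geodesic exactly when
\[
\gamma''=-\mathcal A(\gamma)[\gamma',\gamma'],\qquad\mathcal A:=(D\phi^\top D\phi)^{-1}D\phi^\top D^2\phi .
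\]
We can thus evaluate $\mathcal A$ with error $O(\sqrt\delta)$. By Lemma~\ref{lem:chart}, the norm and the Lipschitz constant of $\mathcal A$ are at most a constant $A$ that does not depend on $a$.

\step{Step 2. An approximate geodesic.}
Let $\gamma_0(t)=(1-t)\xi_0+t\xi_1$, and let $\mathsf G(t,t')=\min\{t,t'\}(1-\max\{t,t'\})$ be the Green function of $[0,1]$. Use the norm $\|\gamma\|_{C^1}=\max\{\sup|\gamma|,\sup|\gamma'|\}$. On $\mathcal B=\{\gamma:\|\gamma-\gamma_0\|_{C^1}\le b\}$, define
\[
\mathcal T\gamma(t):=\gamma_0(t)+\int_0^1\mathsf G(t,t')\,\mathcal A(\gamma(t'))[\gamma'(t'),\gamma'(t')]\,dt' .
\]
Curves in $\mathcal B$ satisfy $|\gamma-\xi_0|\le2b$ and $|\gamma'|\le2b$. Since $|\mathsf G|,|\partial_t\mathsf G|\le1$, we get $\|\mathcal T\gamma-\gamma_0\|_{C^1}\le4Ab^2$, and $\mathcal T$ is $4A(b^2+b)$-Lipschitz. For small $a$, these bounds are at most $b/2$ and $1/2$. So $\mathcal T$ has a fixed point $\gamma_*$. The curve $\phi\circ\gamma_*$ is a geodesic from $\phi(\xi_0)$ to $\phi(\xi_1)$. Its length is at most $8b/\lp<r_0$, so it is minimizing.

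Let $\vartheta=1/\lceil\delta^{-1/2}\rceil$ and $t_i=i\vartheta$. Starting from $\gamma_0$, iterate the following version of $\mathcal T$: on each $[t_i,t_{i+1})$, replace $\mathcal A(\gamma)[\gamma',\gamma']$ by its estimated value at $t_i$. We claim that the iterates lie in $\mathcal B$, join $\xi_0$ to $\xi_1$, and are piecewise quadratic with bounded second derivative. Indeed, for such a curve, $t\mapsto\mathcal A(\gamma)[\gamma',\gamma']$ is Lipschitz. So the next iterate is within $O(\sqrt\delta)$ of $\mathcal T\gamma$ in $C^1$, and its second derivative is at most $4Ab^2+O(\sqrt\delta)$. This proves the claim by induction.

Since $\mathcal T$ is a contraction, after $O(\log n)$ steps we have a curve $\gamma$ with $\|\gamma-\gamma_*\|_{C^1}=O(\sqrt\delta)$. Each step costs $O(n/\vartheta)=O(n^{5/4})$.

\step{Step 3. Measuring its length.}
The speed of $\phi\circ\gamma_*$ is at least $0.8a$, so the length integrand $(\xi,u)\mapsto\|D\phi(\xi)u\|$ is smooth near $(\gamma_*,\gamma_*')$. The first variation of length vanishes at $\gamma_*$, and $\gamma$ has the same endpoints. Hence $\phi\circ\gamma$ has length $\dg(\phi(\xi_0),\phi(\xi_1))+O(\delta)$.

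The curve $\phi\circ\gamma$ has Lipschitz velocity and speed bounded below. Write its chords as
\[
\phi(\gamma(t_{i+1}))-\phi(\gamma(t_i))=l_iu_i,\qquad l_i>0,\quad\|u_i\|=1 .
\]
Then $l_i\ge c\vartheta$ and $\|u_{i+1}-u_i\|\le C\vartheta$. Each arc exceeds its chord by $O(\vartheta^3)$, so $\sum l_i$ equals the length up to $O(\delta)$. Put $e_i=\wh\phi(\gamma(t_i))-\phi(\gamma(t_i))=O(\delta)$. We output
\[
\sum_i\big\|\wh\phi(\gamma(t_{i+1}))-\wh\phi(\gamma(t_i))\big\|=\sum_il_i+\sum_i\langle u_i,e_{i+1}-e_i\rangle+O(\delta^2/\vartheta^2).
\]
Summation by parts bounds the middle sum by $C\delta\,(1+\sum_i\|u_{i+1}-u_i\|)=O(\delta)$. The last term is also $O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in the embedded model]
By Proposition~\ref{prop:pos}, $\|\wh X_u-\wh X_v\|$ estimates $\|X_u-X_v\|$ with error $O(\delta)$. For geodesic distances, apply Lemma~\ref{lem:ode} to the $O(\sqrt n)$ linked pairs of nodes. Then apply Lemma~\ref{lem:nodes} to all pairs $(z_u,z_v)$. The total time is $O(n^3)$. Since $\delta\le2\eps$, Section~\ref{sec:split} yields $\de$ and $\Gamma$.
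\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:GH}]
Take a grid of mesh $\eps$ in each patch. These $O(\eps^{-d})=O(n^{d/2})$ virtual points have $O(\eps)$-dense locations. In both models, we have shown that the hypothesis of Lemma~\ref{lem:nodes} holds w.h.p. That lemma gives all their distances with error $O(\eps)$, and \eqref{eq:metric} turns the estimates into a metric.
\end{proof}

\section{Lower bound: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We hide one bit in the position of each of many vertices, and show that some bit cannot be recovered. The parameters of Section~\ref{sec:par} play no role here.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\step{Step 1. Hiding the bits.}
Fix $o\in M$, a unit vector $e\in T_oM$, and $y_0=\exp_o(-te)$ for a small $t>0$. The derivative of $\sd(y_0,\cdot)$ at $o$ in direction $e$ exceeds $3/4$. It equals $1$ for $\dg$, and for $\rho$ we use Lemma~\ref{lem:geo}(b). By continuity, there is $t_1\in(0,t/4)$ such that $\exp_o$ is $2$-Lipschitz on $\{|u|\le2t_1\}$ and
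\begin{equation}\label{eq:mono}
\partial_e\,\sd(y,\exp_ou)\ge\tfrac12\qquad\text{for }|u|\le2t_1,\ y\in B(y_0,t_1).
\end{equation}

Let $\lambda=c_1\min\{1,\sqrt{\log n/(ns)}\}$, where $c_1\le t_1$ is a small constant. Let $\nu$ be the law of $\exp_o(\xi+\sigma\lambda e)$, where $\xi$ is uniform in $\{|u|\le t_1\}$ and $\sigma\in\{0,1\}$ is an independent fair bit. The density of $\nu$ with respect to volume is bounded independently of $\lambda$. By Assumption~\ref{as:M} and the Lebesgue differentiation theorem, $\mu$ dominates a positive multiple of the volume measure. Hence $\mu=\pi_0\nu+(1-\pi_0)\mu'$ for a constant $\pi_0\in(0,1)$ and a probability measure $\mu'$.

Sample the latent points from this mixture. Let $\mathcal S$ be the set of vertices drawn from $\nu$, with variables $(\xi_v,\sigma_v)$. Reveal $\mathcal S$, all the $\xi_v$, and all $X_v$ with $v\notin\mathcal S$. Note that $\nu(B(y_0,t_1))=0<\mu(B(y_0,t_1))$. So with probability $1-o(1)$, we have $|\mathcal S|\ge\sqrt n$ and some $v_0\notin\mathcal S$ has $X_{v_0}\in B(y_0,t_1)$. Condition on revealed data with these two properties. The bits $\sigma=(\sigma_v)_{v\in\mathcal S}$ remain independent and fair.

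By \eqref{eq:mono}, for each $v\in\mathcal S$ the two possible values of $\sd(X_{v_0},X_v)$ differ by at least $\lambda/2$. So an estimate with maximal error less than $\lambda/4$ determines $\sigma$.

\step{Step 2. Fano's inequality.}
Choose $I\in\mathcal S$ uniformly and independently. Reveal also the string $\sigma'$ obtained from $\sigma$ by flipping bit $I$. Given $\sigma'$, the index $I$ is still uniform, and recovering $\sigma$ recovers $I$. Let $\mathbb P_i$ be the conditional law of the graph given $I=i$. Let $\mathbb P_0$ be the law of the graph when the bits equal $\sigma'$.

These two product measures differ only on the $n-1$ pairs containing $i$. On each such pair, the edge probabilities differ by at most $2s\Lp\lambda$. They lie in $[s\rp(D),\rp(0)]$, and $\rp(D)>0$ because $\rp$ is strictly decreasing. Using ${\rm KL}({\rm Ber}(q')\,\|\,{\rm Ber}(q))\le(q'-q)^2/(q(1-q))$, we get
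\[
{\rm KL}(\mathbb P_i\,\|\,\mathbb P_0)\le\frac{4\Lp^2\,ns\lambda^2}{\rp(D)(1-\rp(0))}\le\frac18\log n
\]
for small $c_1$. The mutual information between $I$ and the graph is at most the average of these divergences. By Fano's inequality, $I$ is recovered with probability at most $(\frac18\log n+\log2)/\log|\mathcal S|\le\frac14+o(1)$. So the maximal error is at least $\lambda/4$ with probability at least $\frac34-o(1)$.
\end{proof}

\section{Open Problems}\label{sec:open}
\begin{enumerate}
\item \textbf{Bounded curvature.} For dense graphs and large $d$, the best uniform rate lies between $n^{-6/d+o(1)}$ and $n^{-2/(d+2)+o(1)}$. What is the exponent?
\item \textbf{Unknown or rough link functions.} Does Theorem~\ref{thm:main} hold for $\dg$, up to a global scale, when $\rp$ is smooth but unknown? What is the optimal rate when $\rp$ is only bi-Lipschitz?
\item \textbf{Bounded degree.} When $ns$ is a large constant, Theorem~\ref{thm:lower} rules out a small error on all pairs. Is error $O((ns)^{-1/2})$ achievable for most pairs?
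\end{enumerate}

\end{document}
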